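# A short convergence analysis and a correction of an active set Newton algorithm for bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, He, Wang and Zhou (2011) stated a global and a superlinear convergence theorem for their active set Newton algorithm. We derive the global theorem, under its original assumptions and for every choice of active sets, from one variational inequality. The superlinear theorem is false as stated. It fails for a strongly convex quadratic in two variables, and it can fail even under strict complementarity. The same inequality gives a short proof of a corrected theorem. Assume a Lipschitz continuous Hessian, uniformly positive definite and bounded subproblem matrices, and the strong second order condition at an accumulation point. Then the original algorithm converges at least R-linearly. If the exact reduced Hessian is eventually used and one line of the algorithm, the active set test, is changed, the convergence is Q-quadratic without strict complementarity.

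*Keywords:* active set, bound constraints, Newton method, strict complementarity, variational inequality

*MSC 2010:* 90C30, 90C06

## 1. INTRODUCTION

The subject of this paper is the problem

$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1.1}
$$

where $l,u\in\mathbb R^n$, $l<u$, and $f$ is smooth.

Active set Newton methods for (1.1) use second derivatives only for the variables believed to be free. The projected Newton method of Bertsekas [1] and the algorithm of Facchinei, Júdice and Soares [9] are of this kind. Fast convergence is harder to obtain when an active bound has a zero multiplier. Lin and Moré [15] obtained it for a trust region method. Heinkenschloss, Ulbrich and Ulbrich [11] and Kanzow and Klug [13] obtained it for affine scaling methods.

Sun, He, Wang and Zhou [17] proposed the algorithm AASN. It estimates the active set by the technique of Facchinei, Fischer and Kanzow [8], takes a projected gradient step in the active variables, and solves a quadratic program in the others. Its analysis has two main statements: the limit of the iterates is a KKT point [17, Theorem 4.3], and the rate is superlinear without strict complementarity [17, Theorem 5.2].

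The first statement is proved below at full strength. **The second is false, so we cannot prove it as stated.** Its proof in [17] assumes that a variable which is correctly identified as active also lies on its bound. In fact such a variable may approach the bound linearly and never reach it. Our results are as follows.

- If $f$ is $C^2$ and the subproblem matrices are uniformly positive definite and bounded, every accumulation point is a KKT point, however the active sets are chosen (Theorem 4.1).
- If also the Hessian is Lipschitz continuous and the strong second order condition holds at an accumulation point, the whole sequence converges to that point at least R-linearly (Proposition 5.2). For AASN, "linearly" cannot be replaced by "superlinearly" (Examples 6.1 and 6.2).
- If, in addition, the exact reduced Hessian is eventually used, the rate is Q-quadratic without strict complementarity in two cases. One is that the active set test is replaced by (3.7) below (Theorem 5.4). The other is that AASN is unchanged and the variables active at the solution eventually stay on their bounds (Theorem 5.5).

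The simplification comes from viewing the two parts of the search direction as the solution of a single quadratic program over the whole box. We test its optimality condition at the current iterate to get descent, and at the solution to get the local estimates. This replaces the case distinctions of [17] and the outside results used there on perturbed quadratic programs, active set identification, isolated KKT points, unit steps and Newton's method. No result from [17] or from the other references is used in our proofs.

Several ingredients are known. In this form AASN is a scaled gradient projection method [3], [5]. Section 4 is a condensed version of the standard argument for such methods (see [4, Section 2]), and we claim no novelty for that argument. Lemma 5.1 is an estimate of Dennis–Moré type [7]; see Bonnans [6] for variational inequalities and Lee, Sun and Saunders [14] for proximal Newton methods. Proposition 5.2 combines the capture argument of [2] with the error bound technique of Luo and Tseng [16]. The test (3.7) resembles that of primal-dual active set methods [12]. The idea of detecting degeneracy by comparing the distance to a bound with a power of the gradient appears in [11] and, in a related form, in Hager and Zhang [10]. We know of no earlier correction of [17].

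Section 2 collects definitions and Section 3 describes the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 contains the counterexamples.

We write $g^k=\nabla f(x^k)$ and $H^k=\nabla^2f(x^k)$, and drop the index $k$ within an argument about one iteration. Subvectors and submatrices are denoted by $w_I$ and $H_{IJ}$. Norms are Euclidean, and the constants in $O(\cdot)$ do not depend on $k$.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

**Assumption 1.** The function $f$ is twice continuously differentiable on $\Omega$.

Since $\Omega$ is compact, the level set assumption of [17] holds automatically. We fix $K>0$ with $\|\nabla^2f\|\le K$ on $\Omega$.

Let $z\in\Omega$ and $v\in\mathbb R^n$. Varying one coordinate at a time shows that $v^\top(y-z)\ge0$ for all $y\in\Omega$ if and only if, for every $i$,

$$
v_i>0\ \Rightarrow\ z_i=l_i,\qquad v_i<0\ \Rightarrow\ z_i=u_i.\tag{2.1}
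$$

A point $\bar x\in\Omega$ is a *KKT point* if this holds with $z=\bar x$ and $v=\bar g:=\nabla f(\bar x)$. Its active and strongly active sets are

$$
\bar A=\{i:\ \bar x_i\in\{l_i,u_i\}\},\qquad S=\{i:\ \bar g_i\ne0\}\subseteq\bar A .
$$

*Strict complementarity* means $S=\bar A$. The *strong second order sufficient condition* (SSOSC) is

$$
z^\top\nabla^2f(\bar x)z>0\quad\text{for all } z\neq0 \text{ with } z_S=0 .
$$

## 3. FRAMEWORK OF THE ALGORITHM

### 3.1. The search direction

Let $x^k\in\Omega$, let $A=A^k$ be any set of indices, and let $F=F^k$ be its complement. Given a symmetric positive definite matrix $B^k$ of order $|F|$, define $d^k_F$ as the solution of

$$
\min\ g_F^\top w+\tfrac12w^\top B^kw\quad\text{s.t.}\quad l_F-x_F\le w\le u_F-x_F,\tag{3.1}
$$

and put

$$
d_i^k=\min\{u_i,\max\{l_i,\,x_i-g_i\}\}-x_i\qquad(i\in A).\tag{3.2}
$$

This is the direction of [17]. There the active components are introduced through three index sets and two diagonal scalings, which only truncate $-g_i$ at the bounds; the outcome (3.2) is recorded as [17, (3.8)].

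Let $M^k$ be the block diagonal matrix with $M_{FF}=B^k$ and $M_{AA}=I$, and let $\delta_k=-(g^k)^\top d^k$.

**Lemma 3.1.** *We have $x^k+d^k\in\Omega$ and*

$$
(g^k+M^kd^k)^\top(y-x^k-d^k)\ge0\quad\text{for all }y\in\Omega.\tag{3.3}
$$

*Moreover,*

$$
\delta_k\ge (d^k)^\top M^kd^k,\qquad \delta_k\ge|g_i^kd_i^k|\quad(i\in A^k).\tag{3.4}
$$

*Proof.* The problem of minimizing $g^\top d+\frac12d^\top Md$ subject to $x+d\in\Omega$ splits into (3.1) and one scalar problem for each $i\in A$, whose solution is (3.2). Its optimality condition is (3.3), and $y=x$ gives the first inequality in (3.4). Zero is feasible in each piece, so $g_F^\top d_F\le0$ and $g_id_i\le0$ for $i\in A$. These terms add up to $-\delta_k$, which gives the second inequality. $\square$

### 3.2. The algorithm and two active set rules

**Algorithm 3.2.**

*Step 0.* Take $x^0\in\Omega$ and $\sigma\in(0,\frac12)$. Put $k=0$.

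*Step 1.* Choose $A^k$ and $B^k$.

*Step 2.* Compute $d^k$ from (3.1) and (3.2). Stop if $d^k=0$.

*Step 3.* Let $\alpha^k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$
f(x^k+td^k)\le f(x^k)-\sigma t\delta_k.\tag{3.5}
$$

*Step 4.* Put $x^{k+1}=x^k+\alpha^kd^k$, increase $k$ by one, and return to Step 1.

AASN is the case in which $B^k$ is the reduced Hessian $H^k_{FF}$, modified if necessary to make it positive definite, and

$$
A^k=\bigl\{i:\ \min\{x_i^k-l_i,\,u_i-x_i^k\}\le\min\{\varrho_k,\varsigma\}\bigr\}.\tag{3.6}
$$

Here $0<\varsigma<\frac13\min_i(u_i-l_i)$ is a parameter. Inserting the multiplier estimates of [17, Algorithm 3.2] into the identification function [17, (3.2)] gives $\varrho_k=\|\varphi^k\|^{1/2}$, where

$$
\varphi_i^k=\begin{cases}\min\{0,g_i^k\}&\text{if }x_i^k=l_i,\\ g_i^k&\text{if }l_i<x_i^k<u_i,\\ \max\{0,g_i^k\}&\text{if }x_i^k=u_i.\end{cases}
$$

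The corrected algorithm replaces (3.6) by

$$
A^k=\bigl\{i:\ x_i^k-g_i^k|g_i^k|\notin(l_i,u_i)\bigr\}.\tag{3.7}
$$

This rule needs neither multipliers nor parameters.

## 4. GLOBAL CONVERGENCE ANALYSIS

We use the same condition on the matrices as [17].

**Assumption 2.** There are $c_1,c_2>0$ such that the eigenvalues of every $B^k$ lie in $[c_1,c_2]$.

The eigenvalues of $M^k$ then lie in $[c,C]$, where $c=\min\{c_1,1\}$ and $C=\max\{c_2,1\}$. By (3.4),

$$
\delta_k\ge c\|d^k\|^2.\tag{4.1}
$$

The next theorem contains [17, Theorem 4.3], where the sets are given by (3.6) and the whole sequence is assumed to converge.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let the sets $A^k$ be arbitrary. Then Algorithm 3.2 is well defined. Either it stops at a KKT point, or $d^k\to0$ and every accumulation point of $\{x^k\}$ is a KKT point.*

*Proof.* If $d^k=0$, then (3.3) says that $x^k$ is a KKT point. For $0<t\le\min\{1,c/K\}$, Taylor's formula and (4.1) give

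$$
f(x+td)-f(x)\le-t\delta_k+\tfrac12Kt^2\|d\|^2\le-\tfrac12t\delta_k .
$$

So (3.5) holds for these $t$. Hence $\alpha^k\ge\alpha_*:=\min\{1,c/(2K)\}$, and

$$
f(x^k)-f(x^{k+1})\ge\sigma\alpha_*\delta_k.\tag{4.2}
$$

Since $f$ is bounded below on $\Omega$, an infinite run has $\delta_k\to0$, and so $d^k\to0$ and $M^kd^k\to0$. Passing to the limit in (3.3) along a subsequence converging to $\bar x$ gives $\nabla f(\bar x)^\top(y-\bar x)\ge0$ for all $y\in\Omega$. $\square$

## 5. LOCAL CONVERGENCE ANALYSIS

In this section the sequence $\{x^k\}$ is infinite.

**Assumption 3.** The Hessian of $f$ is Lipschitz continuous on $\Omega$ with constant $\Lambda$, and $\bar x$ is an accumulation point of $\{x^k\}$ at which SSOSC holds.

The statement of [17, Theorem 5.2] does not tie $\bar x$ to the sequence. Some such link is necessary, because several KKT points may satisfy SSOSC. We put

$$
e^k=x^k-\bar x,\qquad p^k=e^k+d^k,\qquad N^k=H^k-M^k .
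$$

Thus $p^k$ is the error after a full step, and $\|N^k\|\le K+C$.

**Lemma 5.1.** *Under Assumptions 1–3 there are $\varepsilon,m,\kappa>0$ such that, whenever $\|e^k\|\le\varepsilon$ and $\|d^k\|\le\varepsilon$,*

$$
p_S^k=0,\tag{5.1}
$$

$$
m\|p^k\|^2\le(p^k)^\top N^kd^k+\Lambda\|e^k\|^2\|p^k\|,\tag{5.2}
$$

$$
\|e^k\|\le\kappa\|d^k\|.\tag{5.3}
$$

*Proof.* By SSOSC and continuity, there is $m>0$ such that, for small $\varepsilon$, we have $z^\top Hz\ge m\|z\|^2$ whenever $z_S=0$. Decrease $\varepsilon$ so that $\Lambda\varepsilon\le m/2$ and $(K+C)\varepsilon<|\bar g_i|$ for all $i\in S$.

Since $\|g+Md-\bar g\|\le(K+C)\varepsilon$, the numbers $(g+Md)_i$ and $\bar g_i$ have the same sign for $i\in S$. By (3.3) and (2.1), $x_i+d_i$ and $\bar x_i$ are then the same bound. This proves (5.1), and it follows that $\bar g^\top p=0$.

Now take $y=\bar x$ in (3.3), which gives $p^\top(g+Md)\le0$. Substitute $g=\bar g+H(p-d)-r$, where $\|r\|\le\Lambda\|e\|^2$ by Taylor's formula. The result is

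$$
p^\top Hp\le p^\top Nd+p^\top r,
$$

and (5.2) follows because $p_S=0$. Finally, (5.2) yields

$$
\|e\|\le\|d\|+\|p\|\le\Bigl(1+\frac{K+C}{m}\Bigr)\|d\|+\tfrac12\|e\|,
$$

which gives (5.3). $\square$

**Proposition 5.2.** *Under Assumptions 1–3, and for arbitrary sets $A^k$, the relations (5.1)–(5.3) hold for all large $k$, and $x^k\to\bar x$ at least R-linearly.*

*Proof.* Since $d^k\to0$ and $\bar x$ is an accumulation point, there is $k_0$ such that $\|e^{k_0}\|\le\varepsilon$ and $(\kappa+1)\|d^k\|\le\varepsilon$ for all $k\ge k_0$. If $k\ge k_0$ and $\|e^k\|\le\varepsilon$, then (5.3) gives

$$
\|e^{k+1}\|\le\|e^k\|+\|d^k\|\le(\kappa+1)\|d^k\|\le\varepsilon .
$$

By induction, Lemma 5.1 applies for all $k\ge k_0$, and $e^k\to0$.

For the rate, let $\Delta_k=f(x^k)-f(\bar x)$, which decreases to zero. By (5.3) and (4.1), both $\|e\|^2$ and $\|p\|^2$ are $O(\delta_k)$. Using $g^\top p\le-p^\top Md$ again, we get

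$$
\Delta_k\le g^\top e+\tfrac12K\|e\|^2\le\delta_k-p^\top Md+\tfrac12K\|e\|^2=O(\delta_k).
$$

By (4.2), $\delta_k=O(\Delta_k-\Delta_{k+1})$. Hence $\Delta_{k+1}\le q\Delta_k$ for some $q<1$ and all large $k$, and $\|e^k\|^2=O(\delta_k)=O(\Delta_k)$. $\square$

For a faster rate we need the Newton matrix. The next assumption is what Steps 1 and 4 of [17, Algorithm 3.2] prescribe, and it is also used in the local analysis there.

**Assumption 4.** For all large $k$, $B^k=H^k_{F^kF^k}$; equivalently, $N^k_{F^kF^k}=0$.

**Proposition 5.3.** *Let Assumptions 1–4 hold. Suppose that for all large $k$,*

$$
p_i^k=0\quad\text{and}\quad d_i^k=O(\|e^k\|^2)\qquad\text{for all }i\in A^k\setminus S.\tag{5.4}
$$

*Then $\alpha^k=1$ for all large $k$, and $\|e^{k+1}\|=O(\|e^k\|^2)$.*

*Proof.* Let $k$ be large. For $i\in A\cap S$, the number $|g_i|$ is bounded away from zero, so $d_i=O(\delta_k)$ by (3.4). For $i\in A\setminus S$, the same bound follows from (5.4), (5.3) and (4.1). Since $N_{FF}=0$, we obtain

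$$
d^\top Nd=O(\|d_A\|\,\|d\|)=o(\delta_k).
$$

Therefore, by (3.4) and (4.1),

$$
f(x+d)-f(x)=-\delta_k+\tfrac12d^\top Md+\tfrac12d^\top Nd+O(\|d\|^3)\le-\tfrac12\delta_k+o(\delta_k).
$$

As $\sigma<\frac12$, the unit step is eventually accepted, and $e^{k+1}=p^k$.

By (5.1), from the next iteration on we have $e_S=0$, and so $d_S=p_S-e_S=0$. Together with (5.4), this gives $p_A=0$ and $\|d_A\|=O(\|e\|^2)$. Hence

$$
p^\top Nd=p_F^\top H_{FA}d_A=O(\|p\|\,\|e\|^2),
$$

and (5.2) yields $\|p\|=O(\|e\|^2)$. $\square$

We can now prove the corrected form of [17, Theorem 5.2].

**Theorem 5.4.** *Let Assumptions 1–4 hold, and let $A^k$ be given by (3.7). Then $x^k\to\bar x$ Q-quadratically, whether or not strict complementarity holds.*

*Proof.* We check (5.4). Let $k$ be large and $i\in A^k\setminus S$. Since $\bar g_i=0$, we have $|g_i|\le K\|e\|\le1$. By symmetry, assume that $x_i-g_i|g_i|\le l_i$. Then $g_i\ge0$ and

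$$
0\le x_i-l_i\le g_i^2\le g_i .
$$

So (3.2) gives $x_i+d_i=l_i$ and $|d_i|\le K^2\|e\|^2$. In particular, $p_i=l_i-\bar x_i$. This number does not depend on $k$, while $p^k\to0$, so it is zero if $k$ is large enough. $\square$

Under (3.7) we have $S\subseteq A^k$ for large $k$, because $\bar x_i-\bar g_i|\bar g_i|\notin[l_i,u_i]$ for $i\in S$. The eigenvalues of $H^k_{FF}$ are then at least $m$. Thus Assumption 4 holds automatically if the safeguard for positive definiteness leaves such matrices unchanged.

For the original rule we obtain the following.

**Theorem 5.5.** *Let Assumptions 1–4 hold, and let $A^k$ be given by (3.6).*

(a) *If $x^k_{\bar A}=\bar x_{\bar A}$ for all large $k$, then $x^k\to\bar x$ Q-quadratically.*

(b) *Suppose that strict complementarity holds. Then either the hypothesis of* (a) *holds, or $\|e^k\|\ge\gamma2^{-k}$ for some $\gamma>0$ and all large $k$. The first alternative occurs if $\varsigma<\min\{\bar x_i-l_i,\,u_i-\bar x_i\}$ for all $i\notin\bar A$.*

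*Proof.* (a) The hypothesis and the KKT conditions give $\varphi^k\to0$. Hence $\varrho_k\to0$, and $A^k\subseteq\bar A$ for large $k$. The hypothesis also gives $d^k_{\bar A}=p^k_{\bar A}=0$ for large $k$. So (5.4) holds.

(b) Here $\bar A=S$, and (5.1) gives $e_S^{k+1}=(1-\alpha^k)e_S^k$ for $k\ge k_0$. If $e_S^k$ vanishes for one such $k$, it vanishes from then on. Otherwise $\alpha^k\le\frac12$ and $\|e_S^{k+1}\|\ge\frac12\|e_S^k\|>0$ for all $k\ge k_0$. Under the condition on $\varsigma$, we have $A^k\subseteq S$ for large $k$. Then (5.4) is vacuous, so $\alpha^k=1$ eventually, which excludes the second alternative. $\square$

## 6. COUNTEREXAMPLES

Both examples apply AASN, with the rule (3.6), to a convex quadratic function whose only KKT point is $\bar x=0$. The parameter $\varsigma$ may take any admissible value, which here means $0<\varsigma<\frac13$. All hypotheses of [17, Theorem 5.2] hold, as do Assumptions 1–4.

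**Example 6.1** (a zero multiplier). Let $\sigma\in(0,\frac12)$ be arbitrary, and let

$$
f(x)=\tfrac14x_1^2+\tfrac12x_2^2,\qquad\Omega=[0,1]\times[-1,1].
$$

Consider a point with $0<x_1\le\varsigma$ and $|x_2|\le\frac12$. Then $\varrho\ge\sqrt{x_1/2}\ge x_1$, so $A=\{1\}$, $F=\{2\}$ and $B=1$. The direction is $d=(-x_1/2,-x_2)$, and $\delta=\frac14x_1^2+x_2^2$. Since

$$
f(x+d)-f(x)=-\tfrac3{16}x_1^2-\tfrac12x_2^2\le-\tfrac12\delta,
$$

the unit step is accepted. The new point $(x_1/2,0)$ is of the same kind. From any such starting point,

$$
x^k=(2^{-k}x_1^0,\,0)\qquad(k\ge1).
$$

The rate is linear with ratio $\frac12$, which disproves [17, Theorem 5.2]. The active set is identified exactly at every iteration, so a better identification function would not help.

**Example 6.2** (strict complementarity). Let $\sigma=\frac1{10}$, the value used in the experiments of [17], and let

$$
f(x)=x_1+\tfrac74x_2^2,\qquad\Omega=[0,1]\times[-\varsigma/2,\,1].
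$$

Here $S=\bar A=\{1\}$. Consider a point with $0<x_1\le x_2^2$ and $|x_2|\le\varsigma/5$. Then $\varphi_1=1$, so $\varrho\ge1$ and $A=\{1,2\}$. By (3.2), $d=(-x_1,-\frac72x_2)$ and $\delta=x_1+\frac{49}4x_2^2$. We compute

$$
f(x+d)-f(x)=-x_1+\tfrac{147}{16}x_2^2>0,
$$

$$
f(x+\tfrac12d)-f(x)=-\tfrac12x_1-\tfrac{49}{64}x_2^2\le-\tfrac1{16}\delta\le-\tfrac12\sigma\delta .
$$

Hence $\alpha=\frac12$, and the new point is $(\frac12x_1,-\frac34x_2)$. It is of the same kind, because $\frac12<\frac9{16}$. Therefore

$$
x^k=\bigl(2^{-k}x_1^0,\ (-\tfrac34)^kx_2^0\bigr),
$$

and the rate is linear with asymptotic ratio $\frac34$. The cause is that the multiplier estimate for $x_1$ stays zero while $x_1>0$, so $\varrho_k$ does not tend to zero.

In this example $F^k$ is empty. Adding the term $\frac12x_3^2$, with $x_3\in[-1,1]$ and $x_3^0=0$, gives $F^k=\{3\}$ and $B^k=1$ without changing the behavior.

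With the rule (3.7), the same starting points give $A=\emptyset$ in Example 6.1 and $A=\{1\}$ in Example 6.2. Both problems are then solved in one iteration.

## 7. CONCLUSIONS

The global convergence theorem of [17] follows from the variational inequality (3.3) and does not depend on how the active sets are chosen. The superlinear convergence theorem of [17] does not hold as stated. Under Assumptions 1–3, AASN converges at least R-linearly, and in general it is not superlinear. Under Assumptions 1–4, the rule (3.7) gives Q-quadratic convergence without strict complementarity. We have not tested this rule on large problems, and its practical performance remains to be studied.
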